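# Fault tolerance in a large random matrix environment: A golden rule threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ qubits that execute gates while each is coupled, by an independent GUE or GOE matrix, to the same environment of dimension $N$. The amplitude for simultaneous faults on any set of qubits is bounded in operator norm, to all orders in the coupling. For a GUE or GOE environment the resulting noise strength is at most of order $\sqrt{\Gamma t_0}$, where $\Gamma$ is the golden rule decay rate and $t_0$ the gate time. This holds with high probability for any fixed finite set of gates, provided that the Heisenberg time, in units of $t_0$, exceeds a fixed polynomial in $n$ and $\log N$. Under that condition there is a constant accuracy threshold for $\Gamma t_0$. It applies to every state of the environment and to computations far longer than the Heisenberg time. An example shows that the fault bound needs some polynomial condition on $n$.

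## 1. Introduction

Quantum error correction has now been operated below threshold [1]. Whether it keeps working as a machine grows depends on the correlations among the errors, and hence on the environment that causes them.

Pineda, Gorin and Seligman [2] modelled a chaotic environment and its coupling to one or two qubits by random matrices. They were interested in a "near" environment, whose Heisenberg time $\tau_H$ is finite. With $\lambda$ the size of a matrix element of the coupling, they found in linear response that purity is lost like $\lambda^2t\tau_H$ before the Heisenberg time, and typically like $\lambda^2t^2$ after it. The first regime is that of the golden rule, with a rate of order $\Gamma=\lambda^2\tau_H$. A master equation for it was derived in [3]. Neither study contains gates, and [2] singles out their inclusion as the real problem left open.

Once gates are present, the decisive question is whether error correction can overcome this kind of decoherence. There is reason for doubt. A finite environment has a long memory, it is shared by all the qubits, and the computation keeps changing its state. It might be driven into a state that produces many errors at once. A similar concern was raised for oscillator baths in [4].

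The threshold theorems for Hamiltonian noise that we know of are of two kinds. Those of [5–8] allow any state of the bath, but the operator norm of the coupling times the gate time $t_0$ must be small. For a random matrix environment with a spectrum of width $4W$, this product is about $2\sqrt{\Gamma t_0}\sqrt{Wt_0}$. However small the error rate, it is large if the band is wide enough. The theorem of Ng and Preskill [9] avoids operator norms, but needs an oscillator bath in a Gaussian state, a restriction discussed in [8]. A random matrix environment is not of this type.

We prove a threshold theorem for the model of [2], with $n$ qubits in a joint environment of dimension $N$. For a fixed finite set of sufficiently accurate gates, the conditions are

$$\Gamma t_0\le c,\qquad \tau_H/t_0\ge C\,(n\log 2n+\log N)^{10}. \tag{1}$$

Here $c$ is an absolute constant, and $C$ depends only on the number of gate types and on the probability allowed for exceptional couplings. The factor $\sqrt{Wt_0}$ has disappeared. The second condition asks only for polynomially many levels in an energy window $1/t_0$. One typical draw of the random matrices then serves for all circuits, of any depth, and for all states of the environment. The number $n\Gamma t_0$ of errors per step may be large.

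The closest estimate we know is due to Black, Drogin and Hernández [10]. They obtained square root cancellation in operator norm for the Dyson series of random Schrödinger equations. Their tool, the noncommutative Khintchine inequality, loses a power of the logarithm of the dimension. Here that is a power of $n$, which a threshold cannot afford.

We instead continue the couplings to complex values and compare the evolution with a model on a tree. Such comparisons belong to the theory of strong convergence [11–13], and the tree is the Fock space of free probability [14]. On the tree we use Kato's smoothing method [15] and Howland's treatment of time [16]. The comparison adapts non-backtracking expansions [12, 17] and operator Cauchy–Schwarz inequalities [12, 18]. The main new observation is that, on the tree, neither the gates nor the other qubits can raise the density of states seen by a given qubit above a bound set by the bare environment.

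Section 2 states the model and the central estimate. In section 3 we bound the faults during one layer of gates and discuss the sharpness of the bound. Section 4 treats whole computations, for separate and for joint environments, and section 5 concludes. The central estimate is proved in the appendices.

## 2. General considerations

From now on $c$ and $C$ denote positive absolute constants, $\|\cdot\|$ is the operator norm, and $\mathbb E$ is the average over the couplings.

### 2.1. The model

The environment has a fixed Hamiltonian $H_{\rm e}$ with levels $E_1,\dots,E_N$. During one step, $0\le s\le t_0$, the total Hamiltonian is

$$H_z(s)=H_{\rm c}(s)+H_{\rm e}+\lambda\sum_{q=1}^n z_qV_q . \tag{2}$$

The control Hamiltonian $H_{\rm c}(s)$ acts on the qubits. It is Hermitian, bounded and measurable in $s$, and does not depend on the $V_q$. The physical value of each auxiliary parameter $z_q$ is 1. We write $U(z)$ for the propagator over the step.

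The coupling $V_q$ acts on qubit $q$ and the environment. The $V_q$ are independent $2N\times2N$ matrices, drawn once and for all. They come from the Gaussian unitary ensemble (GUE, $\chi=0$) or the Gaussian orthogonal ensemble (GOE, $\chi=1$), normalized as in [2]:

$$\mathbb E\,V_{ab}V_{cd}=\delta_{ad}\delta_{bc}+\chi\,\delta_{ac}\delta_{bd}.$$

In the GOE case $H_{\rm e}$ is real. In both cases we may take $H_{\rm e}$ diagonal. Expanding in the identity and the Pauli matrices gives

$$V_q=\frac1{\sqrt2}\sum_{\mu=0,x,y,z}\sigma^{(q)}_\mu\otimes g^{(q,\mu)},\qquad \mathbb E\,g^a_{jk}g^a_{lm}=\delta_{jm}\delta_{kl}+\chi_a\delta_{jl}\delta_{km}. \tag{3}$$

The $g^a$ are independent centred Gaussian Hermitian $N\times N$ matrices. Here $\chi_a=-\chi$ for $\mu=y$, and $\chi_a=\chi$ otherwise.

Preparations and measurements are treated as in [8]. They are idle steps, preceded or followed by the ideal operation. Outcomes and discarded states are moved isometrically to a noiseless record, so that qubits can be reused. The couplings are never switched off.

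### 2.2. The measures

The spectrum of the environment enters only through the time

$$\tau=2\sup_{\operatorname{Im}\zeta\ge1/t_0}\Big|\sum_j\frac1{\zeta-E_j}\Big| . \tag{4}$$

For a chaotic environment this is at most about the Heisenberg time. To see this, let $H_{\rm e}$ be a GUE or GOE matrix with semicircle on $[-2W,2W]$, so that $\tau_H=2N/W$ at the band centre. The semicircle contributes at most $\tau_H$ to (4). By level rigidity [19, Corollary 1.5], the level counting function differs from that of the semicircle by at most $C\log^2N$, with probability tending to one as $N\to\infty$. An integration by parts then gives

$$\tau\le\tau_H+Ct_0\log^2N . \tag{5}$$

To measure correlated errors, let $O_q$ be the operation that sets $z_q=0$. For a set $S$ of qubits, the *fault operator* is

$$F_S=\prod_{q\in S}(1-O_q)\,U(z)\Big|_{z=(1,\dots,1)} . \tag{6}$$

It collects the terms of the Born series in which every qubit of $S$ is hit at least once.

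A *location* of a circuit is a gate, idle step, preparation or measurement, on one or two qubits in one step. A fault path expansion writes the evolution as a sum of terms, each of which acts ideally outside a specified set of faulty locations. The *noise strength* is at most $\eta$ if, for every set $I$ of locations, the sum of the terms with faults at all locations of $I$ has norm at most $\eta^{|I|}$. We use the following result.

**Threshold theorem** ([6, Theorem 6]; see also [8, section 2]). *There are a finite universal set of one- and two-qubit gates and a constant $\eta_0>0$ with the following property. Assume parallel operations, a supply of reset qubits, reliable classical processing and noise strength at most $\eta_0/2$. Then an ideal circuit with $L$ locations can be simulated with error at most $\delta'$ in its output distribution. Width and depth grow by factors polylogarithmic in $L/\delta'$.*

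### 2.3. Complex couplings

If $U(z)$ stays bounded on a large polydisc, Cauchy's formula makes $F_S$ small. For complex $z$ the Hamiltonian is not Hermitian, and the obvious bound on $U(z)$ is exponential in $\lambda t_0\sqrt N$. Our central estimate replaces this by a constant. We write $\log^+x=\max\{0,\log x\}$.

**Proposition 1.** *Let $t_0=1$. Take finitely many independent matrices $g^a$ as in (3), and deterministic $d\times d$ matrices $L_a$. Split the indices into sets $\mathcal A_0$ and $\mathcal A_1$, with $L_a$ Hermitian for $a\in\mathcal A_0$. Let $U$ be the propagator over $[0,1]$ of*

$$H(s)=H_{\rm c}(s)+H_{\rm e}+X,\qquad X=\sum_aL_a\otimes g^a .$$

*Put $\gamma^2=\sum_a\|L_a\|^2$ and $\gamma_1^2=\sum_{a\in\mathcal A_1}\|L_a\|^2$. There is an absolute constant $c_0\in(0,1]$ such that the conditions*

$$\gamma_1^2\tau\le\tfrac1{48},\qquad p\ge\max\{1,\ \log (dN),\ \gamma^2\tau\},\qquad \gamma^2\le c_0\,p^{-9} \tag{7}$$

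*imply $\ \mathbb E\log^+(\|U\|/3)\le e^{-p}$.*

Only the non-Hermitian terms need a small golden rule rate. The total rate $\gamma^2\tau$ may be large.

## 3. Decoherence during one layer of gates

### 3.1. The fault operators

With a sufficiently large absolute constant $C_0\ge1$, define $\varepsilon(\nu)>0$ by

$$\varepsilon(\nu)^2=C_0\,\lambda^2\big(t_0\,\tau+t_0^2\,\nu^{10}\big). \tag{8}$$

The two terms correspond to the linear and the quadratic decay found in [2].

**Theorem 2.** *Let $n$, $N$, $H_{\rm e}$, $H_{\rm c}(s)$ and $\lambda,t_0>0$ be arbitrary. Let $0<\delta<1$ and $\nu\ge n+\log(N/\delta)$. For GUE or GOE couplings, with probability at least $1-\delta$,*

$$\|F_S\|\le\varepsilon(\nu)^{|S|}\qquad\text{for all }S\subseteq\{1,\dots,n\}.$$

*Proof.* Write $\varepsilon=\varepsilon(\nu)$. Since $F_S$ is a signed sum of $2^{|S|}$ unitaries, we may assume $\varepsilon\le2$. Put $R=6/\varepsilon\ge3$.

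Fix $S$ with $|S|=r\ge1$, and keep $z_q=1$ outside $S$. Divide the step into $r$ slices of length $t=t_0/r$. Let $U'(z)$ be the propagator over one slice.

First take $|z_q|=2R$ for all $q\in S$, and rescale the slice to unit length. This is the setting of Proposition 1 with $d=2^n$ and $L_{(q,\mu)}=t\lambda z_q\sigma_\mu^{(q)}/\sqrt2$. The set $\mathcal A_1$ consists of the indices with $q\in S$. The rescaled value of (4) is at most $\tau/t$, and

$$\gamma_1^2=8rR^2\lambda^2t^2=288\,\lambda^2tt_0/\varepsilon^2,\qquad \gamma^2\le n\gamma_1^2 .$$

By (8),

$$\gamma_1^2\,\tau/t\le288/C_0,\qquad \gamma^2\,\tau/t\le288\,n/C_0,\qquad\gamma^2\le288\,\nu^{-9}/C_0 .$$

So (7) holds with $p=4\nu$ if $C_0$ is large.

The function $\log^+(\|U'(z)\|/3)$ is non-negative and subharmonic in each $z_q$. By Poisson's formula, its supremum over $|z_q|\le R$ is at most $3^r$ times its mean over the torus $|z_q|=2R$. Proposition 1 bounds the average of this supremum by $3^ne^{-p}$. By Markov's inequality, $\|U'(z)\|\le4$ on the smaller polydisc, except with probability at most $4\cdot3^ne^{-p}$.

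Summed over all $S$ and all slices, the exceptional probability is at most $4n\,6^ne^{-4\nu}\le\delta$. Outside this event, multiplying the slices gives

$$\|U(z)\|\le4^{|S|}\qquad\text{if } |z_q|\le R\text{ on }S\text{ and }z_q=1\text{ elsewhere}. \tag{9}$$

For an entire function $f$,

$$f(1)-f(0)=\frac1{2\pi i}\oint_{|z|=R}\frac{f(z)\,dz}{z(z-1)} .$$

Applying this in each variable of $S$ gives $\|F_S\|\le[4/(R-1)]^{r}\le(6/R)^r=\varepsilon^r$. ∎

### 3.2. The size of the two terms

The first term of (8) has the order given by linear response. Take GUE couplings and $H_{\rm c}=0$, and put $A=H_{\rm e}+\lambda\sum_{q\ge2}V_q$. Up to a unitary factor, the part of $F_{\{1\}}$ linear in $V_1$ is

$$X_1=\lambda\int_0^{t_0}e^{iAs}V_1e^{-iAs}\,ds .$$

When (9) holds, the remaining part has norm at most $\varepsilon^2/6$.

Let $\overline{\rm tr}$ be the normalized trace, and put $W_n^2=\overline{\rm tr}\,H_{\rm e}^2+2nN\lambda^2$. Then $\mathbb E\,\overline{\rm tr}\cos(As)\ge\frac12$ for $|s|\le1/W_n$. If $W_nt_0\ge1$, averaging over $V_1$ and using the Cauchy–Schwarz inequality gives

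$$\mathbb E\,\overline{\rm tr}\,X_1^2\ge2N\lambda^2\int_0^{t_0}\!\!\int_0^{t_0}\mathbb E\,\big|\overline{\rm tr}\,e^{-iA(s-u)}\big|^2ds\,du\ge\frac{N\lambda^2t_0}{2W_n}.$$

For a semicircle with $W\ge n\Gamma$, the right-hand side is of order $\Gamma t_0$.

The second term cannot be made independent of $n$. Too many qubits can trap the environment in an unfavourable state.

**Proposition 3.** *Theorem 2 becomes false if the exponent 10 in (8) is replaced by any number below 1.*

*Proof.* Take GUE couplings and

$$E_j=\lambda j,\qquad \lambda t_0=\frac1{18\sqrt N},\qquad n=10^4N+1,\qquad H_{\rm c}=\omega\sum_{q\ge2}2^q\sigma_z^{(q)} .$$

Then $\tau\le4t_0+4(1+\log N)/\lambda$. With $\nu=n+\log 2N$ and an exponent below 1, the value of $\varepsilon$ would tend to zero as $N\to\infty$. We show that $\|F_{\{1\}}\|\ge1/100$ with probability tending to one, if $\omega$ grows fast enough.

As $\omega\to\infty$, transitions between the bit strings $x=(x_2,\dots,x_n)$ average out. In the rotating frame the propagator converges to a direct sum over $x$, with generators

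$$A_x+\lambda z_1V_1,\qquad A_x=H_{\rm e}+\lambda\sum_{q\ge2}\langle x_q|V_q|x_q\rangle .$$

Let $\psi$ be the top eigenvector of $\langle0|V_1|0\rangle$. With probability tending to one, its eigenvalue is at least $\sqrt N$ and $\|V_1\|\le3\sqrt N$.

Choose each $x_q$ to maximize $\langle x_q\psi|V_q|x_q\psi\rangle$. In a basis containing $\psi$, this changes the law of only one matrix element, whose mean becomes $1/\sqrt\pi$. With probability tending to one, therefore, $A_x=\alpha|\psi\rangle\langle\psi|+A'$, where

$$\alpha\ge\lambda(n-1)/2,\qquad\|A'\|\le\lambda N+3\lambda\sqrt{(n-1)N}\le\alpha/16 .$$

Energy conservation gives $|\langle\psi|e^{-iA_xs}|\psi\rangle|^2\ge7/8$ at all times. The expectation of $V_1$ in the state $|0\rangle\otimes e^{-iA_xs}\psi$ is thus at least $\sqrt N/2$. In this sector the first Born term has norm at least $1/36$. The remainder is at most $(\lambda t_0\|V_1\|)^2/2\le1/72$. The limiting fault operator therefore has norm at least $1/72$. ∎

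## 4. Decoherence during a computation

Each gate is now produced by a *pulse*, a time dependent Hamiltonian on the qubits of its location. We allow internal errors as well: without the environment, a pulse may miss its intended gate by $\eta_{\rm c}$ in norm.

### 4.1. The separate environment Hamiltonian

Let every qubit have its own copy of the environment. Put $\varepsilon=\varepsilon(\nu)$ with $\nu=4+2\log(N/\delta)$. Call qubit $q$ *good* if its echo operator $e^{iH_{\rm e}s}e^{-i(H_{\rm e}+\lambda V_q)s}$ stays within $2\varepsilon$ of the identity for $0\le s\le t_0$.

**Theorem 4.** *The qubits are good independently, each with probability at least $1-\delta$. Consider any circuit on any number of good qubits whose pulses satisfy $\int_0^{t_0}\|h(s)\|\,ds\le\Theta$. Its noise strength is at most $\eta_{\rm c}+(4+8\Theta)\varepsilon$.*

*Proof.* Since $\mathbb E\|V_q\|^2\le8N^2$, we have $\|V_q\|\le4N/\delta$ except with probability $\delta/2$. Divide $[0,t_0]$ into $\lceil4N/\delta\rceil$ equal intervals. Apply Theorem 2 with $n=1$ and $H_{\rm c}=0$ at their right end points, each time with exceptional probability $\delta^2/(10N)$. The bound (8) increases with the duration, so the echo operator is within $\varepsilon$ of the identity at these points. Within an interval it changes by at most $\lambda t_0\le\varepsilon$. This proves the first claim.

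Now work in the interaction picture of the environments. Let $U_\ell$ be the propagator of a location $\ell$, and $\mathcal M(s)$ the product of the echo operators of its qubits. Then $\|\mathcal M-1\|\le4\varepsilon$. The operator $\mathcal M^\dagger U_\ell$ is generated by $\mathcal M^\dagger h\mathcal M$, which differs from $h$ by at most $8\varepsilon\|h\|$. Hence $U_\ell$ differs from the ideal gate by at most $\eta_{\rm c}+(4+8\Theta)\varepsilon$. Each step is a tensor product over its locations, so the second claim follows. ∎

### 4.2. The joint environment Hamiltonian

We return to (2), where a step does not factorize.

**Theorem 5.** *Fix $\kappa$ types of pulses, idling included, and put*

$$\nu=n+n\log(\kappa n)+\log(N/\delta). \tag{10}$$

*With probability at least $1-\delta$, every circuit built from these pulses on the $n$ qubits, of any depth, has noise strength at most $\eta=\eta_{\rm c}+3\varepsilon(\nu)$.*

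*Proof.* There are at most $(\kappa n)^n$ possible layers of pulses. So with probability at least $1-\delta$, the conclusion of Theorem 2 holds for all of them. As $H_{\rm e}$ and the $V_q$ are constant in time, a layer has the same propagator whenever it occurs.

For a location $\ell$, put $O_\ell=\prod_{q\in\ell}O_q$. Let $v_\ell$ be left multiplication by the unitary that turns the gate actually produced by the pulse into the ideal one. These operations commute, and $\|1-v_\ell\|\le\eta_{\rm c}$. Expand

$$U=\prod_\ell\big[v_\ell O_\ell+(1-v_\ell O_\ell)\big]\,U(z)\Big|_{z=(1,\dots,1)} .$$

A term containing $v_\ell O_\ell$ acts at $\ell$ as the ideal gate, so this is a fault path expansion. The terms with faults on all of a set $I$ add up to

$$D_I=\prod_{\ell\in I}\big[(1-v_\ell)+v_\ell(1-O_\ell)\big]\,U(z)\Big|_{z=(1,\dots,1)} . \tag{11}$$

For $\ell=\{q,q'\}$ we have

$$1-O_\ell=(1-O_q)+(1-O_{q'})-(1-O_q)(1-O_{q'}).$$

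Expanding (11) into fault operators therefore gives $\|D_I\|\le(\eta_{\rm c}+2\varepsilon+\varepsilon^2)^{|I|}$. This is at most $\eta^{|I|}$ if $\varepsilon\le1$. Otherwise the trivial bound $2^{|I|}$ suffices.

If $I$ extends over several steps, the corresponding sum is a product of operators (11) and isometries, and the bounds multiply. A layer chosen according to earlier outcomes is block diagonal in the record, so the same bound applies to it. ∎

**Corollary 6 (golden rule threshold).** *There is an absolute constant $c>0$ with the following property. Let $H_{\rm e}$ satisfy (5), as a large GUE or GOE matrix does with high probability. Let the pulses implement the gates of the threshold theorem, under its assumptions on parallelism, resets and classical processing. With $\nu$ as in (10), suppose that*

$$\eta_{\rm c}\le c,\qquad\Gamma t_0\le c,\qquad\tau_H/t_0\ge\nu^{10}.$$

*Then, with probability at least $1-\delta$, the following holds for all initial states of the environment. Every ideal circuit of width $n_0$ with $L$ locations can be simulated with error at most $\delta'$, provided that $n_0\,\mathrm{polylog}(L/\delta')\le n$.*

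*Proof.* Equations (5) and (8) give $\varepsilon(\nu)^2\le C\,\Gamma t_0$. For small $c$ the noise strength in Theorem 5 is below $\eta_0/2$. ∎

For fixed $n_0$ and large $\tau_H/t_0$, the corollary allows both $N$ and the length of the computation to be exponential in a power of $\tau_H/t_0$. The computation then lasts far beyond the Heisenberg time.

### 4.3. Amplitudes and probabilities

The noise strength $\eta$ is an amplitude. Pauli randomization [20] converts it into a probability $\eta^2$, which for exact pulses is at most $C\,\Gamma t_0$ in the setting of Corollary 6.

**Corollary 7.** *Suppose the conclusion of Theorem 5 holds, and the qubits are initially uncorrelated with the environment. Consider a Clifford circuit. Let each layer be preceded by an independent, uniformly random Pauli operator and followed by the one that undoes it, both ideal and instantaneous. After averaging, the errors form a classical process of Pauli operators. Errors occur at all locations of a set $I$ with probability at most $\eta^{2|I|}$.*

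*Proof.* Write a step as $U=\sum_PPu\otimes A_P$, where $u$ is the ideal layer and $P$ runs over Pauli strings. Averaging removes the cross terms between different $P$. The error is then distributed as the outcome of a measurement on the environment with Kraus operators $A_P$.

Let $I$ lie in one step. The difference $U-D_I$ is a sum of terms, each ideal at some location of $I$. So if $P$ is non-trivial at every location of $I$, then $A_P$ is also the coefficient of $Pu$ in $D_I$. Summing over these $P$,

$$\sum A_P^\dagger A_P\le2^{-n}\operatorname{tr}_{\rm qubits}D_I^\dagger D_I\le\eta^{2|I|}.$$

This bounds the probability conditional on any past, so the bounds for different steps multiply. ∎

## 5. Conclusions and outlook

For independent GUE or GOE couplings, the golden rule rate that describes one idle qubit also controls the correlated faults of a whole register under gates. The condition is that the environment has polynomially many levels in the energy window set by the gate time. The bound is in operator norm, so no state of the environment can violate it, however it was prepared. For the same reason, the memory of the environment does not end the computation at the Heisenberg time.

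The constants have not been optimized, and the best exponent in (8) lies between 1 and 10. Proposition 3 limits the fault bound only, and does not show that computation is impossible for larger $n$. The dependence on $\log N$ excludes the strict limit $N\to\infty$ at fixed $\tau_H$. Some such dependence is to be expected when all initial states are allowed, since the largest diagonal element of $V_q$ grows like $\sqrt{\log N}$.

Two problems seem worth pursuing. One is to treat couplings whose variance depends on the energy difference, as in a many-body environment. The other is to decide whether the threshold equals that for independent depolarizing noise.

## Appendix A. The environment as a tree

Both appendices use the notation and hypotheses of Proposition 1. In particular $\gamma\le1$.

### A.1. Definitions and recursion

Let $\mathcal F$ have an orthonormal basis labelled by the words $w=(j_k,a_k,\dots,j_1,a_1,j_0)$, $k\ge0$, in which levels $j$ and indices $a$ alternate. Put

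$$H_{\rm e}|w\rangle=E_{j_k}|w\rangle,\qquad T_a|w\rangle=\sum_j|j,a,w\rangle,\qquad\Omega=\sum_j|j\rangle .$$

We also write $\Omega$ for the map $f\mapsto f\otimes\Omega$. The tree model is obtained by replacing $g^a$ with the bounded Hermitian operator $T_a+T_a^\dagger$. Its Hamiltonians and propagators carry a superscript $\circ$.

The *column norm* of a family of operators $x_\alpha$ is $\|\sum_\alpha x_\alpha^\dagger x_\alpha\|^{1/2}$. Its *row norm* is $\|\sum_\alpha x_\alpha x_\alpha^\dagger\|^{1/2}$.

**Lemma A1.** *On a Hilbert space $\mathcal K$, let $K_a$ be bounded operators, and let $b_j$ be closed operators that differ by bounded ones. Let $b$ act as $b_{j_k}$ on $\mathcal K\otimes|w\rangle$. Suppose that $b-\sum_aK_a\otimes(T_a+T_a^\dagger)$ has a bounded inverse $G$. Put*

$$M_j=\langle j|G|j\rangle,\qquad m=\Omega^\dagger G\Omega,\qquad\Sigma=\sum_aK_amK_a .$$

*Then*

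$$m=\sum_jM_j,\qquad M_j=(b_j-\Sigma)^{-1}. \tag{A.1}$$

*Moreover, let $B\ge2+\max\{\|G\Omega\|^2,\|\Omega^\dagger G\|^2\}\sum_a\|K_a\|^2$ and $\theta=(1-1/B)^{1/2}$. For every $l\ge0$,*

$$\text{column norm of }\{M_{j_l}K_{a_l}\cdots M_{j_1}K_{a_1}\}\le\sqrt B\,\theta^l,\qquad \text{row norm of }\{K_{a_l}M_{j_l}\cdots K_{a_1}M_{j_1}\}\le\sqrt B\,\theta^l. \tag{A.2}$$

*Proof.* The last label $j_0$ is conserved, which gives the first identity. The words ending in $(a,j)$ span a copy of $\mathcal F$, and the compression of the operator to this copy is the operator itself. The copy is coupled only to $|j\rangle$, through $-\Omega K_a$ and $-K_a\Omega^\dagger$. The Schur complement formula gives the second identity. It also shows that the component of $G|j\rangle$ in this copy is $G\Omega K_aM_j$.

Consequently $(G\Omega)^\dagger G\Omega=\sum_jM_j^\dagger ZM_j$, where $Z=1+\sum_aK_a^\dagger(G\Omega)^\dagger G\Omega K_a$. In terms of the positive map

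$$\Phi(Y)=\sum_{a,j}(M_jK_a)^\dagger\,Y\,M_jK_a ,$$

this gives $Z=1+\Phi(Z)$. As $1\le Z\le B$, we have $\Phi(Z)=Z-1\le\theta^2Z$. Hence $\Phi^l(1)\le\Phi^l(Z)\le B\theta^{2l}$, which is the column bound. The row bound follows in the same way from $\Omega^\dagger G$. ∎

### A.2. The propagator

**Lemma A2.** *For $0\le u\le s\le1$, the propagator of $H^\circ(s)$ satisfies $\|U^\circ(s,u)\|\le2$. For all $f\in L^2([0,1];\mathbb C^d)$ and $\phi\in\mathbb C^d\otimes\mathcal F$,*

$$\Big\|\int_u^sU^\circ(s,s')\,\Omega f(s')\,ds'\Big\|^2\le12\tau\|f\|_{L^2}^2,\qquad\int_u^1\|\Omega^\dagger U^\circ(s,u)\phi\|^2\,ds\le12\tau\|\phi\|^2 .$$

*The same holds for the generator $-H^\circ(1-s)^\dagger$.*

*Proof.* The last sentence follows from the rest, because (4) is unchanged under $H_{\rm e}\to-H_{\rm e}$.

*The density of states.* Let $H_0^\circ(s)$ be the Hermitian operator obtained by omitting the terms with $a\in\mathcal A_1$. Let $\mathcal R$ be the inverse of $i\partial_s-H_0^\circ(s)$ on functions vanishing at $s=0$. It is bounded on $L^2[0,1]$ by Duhamel's formula, and

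$$G=e^{-s}\,\mathcal R\,e^{s}=(i\partial_s-H_0^\circ+i)^{-1}.$$

Lemma A1 applies to $G$, with $\mathcal K=L^2([0,1];\mathbb C^d)$, $K_a=L_a$ on $\mathcal A_0$ and $K_a=0$ on $\mathcal A_1$.

Since $\operatorname{Im}\langle f,i\partial_sf\rangle=\frac12\|f(1)\|^2\ge0$, we have $\operatorname{Im}G\le0$. Thus $\operatorname{Im}m\le0$, and $\operatorname{Im}\Sigma\le0$ because the $K_a$ are Hermitian. By (A.1),

$$m=\sum_j(\omega-E_j)^{-1},\qquad\omega=i\partial_s-H_{\rm c}(s)+i-\Sigma,\qquad\operatorname{Im}\omega\ge1 .$$

As $\omega-E_j$ is invertible, the whole half-plane $\operatorname{Im}\zeta<1$ lies in the resolvent set of $\omega$. Hence $(\omega-2i)\omega^{-1}$ is a contraction. Von Neumann's inequality [21] bounds a rational function of a contraction, with poles outside the closed unit disc, by its maximum on that disc. Therefore

$$\|m\|\le\sup_{\operatorname{Im}\zeta\ge1}\Big|\sum_j\frac1{\zeta-E_j}\Big|=\frac\tau2 . \tag{A.3}$$

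This holds whatever the gates and the Hermitian couplings are.

Define $J:\mathbb C\oplus\bigoplus_{a\in\mathcal A_1}\mathcal F\to\mathcal F$ by $J(x,(\phi_a))=x\Omega+\sum_aT_a\phi_a$. The operator $H_0^\circ$ never adds or removes an index of $\mathcal A_1$. So the vectors $\Omega$ and $T_a|w\rangle$, $a\in\mathcal A_1$, evolve identically in mutually orthogonal subspaces, the ending $(a,w)$ being carried along unchanged. Thus $J^\dagger GJ=m\otimes1$, and

$$\|J^\dagger\mathcal RJ\|\le e\tau/2\le3\tau/2 . \tag{A.4}$$

*The smoothing estimate.* On $[u,1]$ put

$$[\psi]=\max\big\{\sup_s\|\psi(s)\|,\ (3\tau)^{-1/2}\|J^\dagger\psi\|_{L^2}\big\}.$$

We claim that every solution of $i\dot\psi=H_0^\circ\psi+Jf+h$ obeys

$$[\psi]\le\|\psi(u)\|+\sqrt{3\tau}\,\|f\|_{L^2}+\|h\|_{L^1}. \tag{A.5}$$

By linearity the three sources can be treated separately.

- If only $f$ is present, (A.4) gives $\|J^\dagger\psi\|_{L^2}\le\frac32\tau\|f\|_{L^2}$. Integrating $\frac d{ds}\|\psi\|^2=2\operatorname{Im}\langle J^\dagger\psi,f\rangle$ then gives $\|\psi(s)\|^2\le3\tau\|f\|^2_{L^2}$.
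- In particular the map $f\mapsto\psi(1)$ has norm at most $\sqrt{3\tau}$. Up to a phase, its adjoint sends the final value of a homogeneous solution $\psi$ to $J^\dagger\psi$. The homogeneous evolution is unitary, so (A.5) holds when $f=h=0$.
- The bound for $h$ follows from the previous case by Duhamel's formula and Minkowski's inequality.

*The non-Hermitian terms.* Treat $\sum_{a\in\mathcal A_1}L_aT_a\psi$ as a source $Jf'$, with $\|f'\|_{L^2}\le\gamma_1[\psi]$. Treat $\sum_{a\in\mathcal A_1}L_aT_a^\dagger\psi$ as a source $h$, with $\|h\|_{L^1}\le\gamma_1\sqrt{3\tau}\,[\psi]$. Together they add at most $2\gamma_1\sqrt{3\tau}\,[\psi]\le\frac12[\psi]$ to the right-hand side of (A.5).

All operators in $H^\circ$ are bounded, so $[\psi]$ is finite. A solution of $i\dot\psi=H^\circ\psi+Jf$ therefore satisfies

$$[\psi]\le2\|\psi(u)\|+2\sqrt{3\tau}\,\|f\|_{L^2}.$$

Since $\Omega$ is a component of $J$, this contains all three assertions. ∎

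## Appendix B. The ensemble average

### B.1. Forward and backward evolution

To reach $U^\dagger U$, define

$$\hat H(s)=H(s)\quad(0\le s\le1),\qquad\hat H(s)=-H(2-s)^\dagger\quad(1<s\le2).$$

Its propagator satisfies $\hat U(2,0)=U^\dagger U$. For $y\ge\log3$, put $\xi=e^{-2y}\le1/9$. Let $\mathcal L_y=i\partial_s-\hat H(s)$, acting on functions with $f(0)=\xi f(2)$. We shall see that a large value of $\|U\|$ makes some $\mathcal L_y$ nearly singular.

In the tree model this cannot happen. Lemma A2 gives $\|\hat U^\circ(s,u)\|\le4$, and $\mathcal L_y^\circ$ has the inverse $G$ with kernel

$$G(s,u)=-i\,\mathbf 1_{s>u}\,\hat U^\circ(s,u)-i\xi\,\hat U^\circ(s,0)\big[1-\xi\hat U^\circ(2,0)\big]^{-1}\hat U^\circ(2,u).$$

The kernel has norm at most 8. The two integral bounds of Lemma A2, used on each half of $[0,2]$, show that $\|G\Omega\|$ and $\|\Omega^\dagger G\|$ are at most $C\sqrt\tau$.

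Apply Lemma A1 to this $G$, with $\mathcal K=L^2([0,2];\mathbb C^d)$. Here $K_a$ multiplies by $L_a$ on the first half and by $-L_a^\dagger$ on the second. From now on $M_j$, $\Sigma$, $B$ and $\theta$ refer to this application. Uniformly in $y$, we have

$$\|M_j\|\le16,\qquad\operatorname{Tr}M_j^\dagger M_j\le256\,d, \tag{B.1}$$

and we may take $B=Cp$.

We now return to the finite environment. On $\mathcal K\otimes\mathbb C^N$, put $M=\bigoplus_jM_j$ and $\hat X=\sum_aK_a\otimes g^a$. The operators $M$ and $\Sigma$ are deterministic, and (A.1) gives $\mathcal L_y=M^{-1}+\Sigma-\hat X$. Define

$$Q_{-1}=0,\qquad Q_0=M,\qquad Q_{k+1}=(Q_k\hat X-Q_{k-1}\Sigma)\,M .$$

On the domain of $\mathcal L_y$, the following sum telescopes:

$$\Big(\sum_{k=0}^{k_*}Q_k\Big)\mathcal L_y=1-Q_{k_*}\hat X+(Q_{k_*-1}+Q_{k_*})\,\Sigma . \tag{B.2}$$

So we have an approximate left inverse, provided that $Q_k$ becomes small.

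### B.2. The second moment

**Lemma B1.** *If $2^{12}Bk\gamma^{2/3}\le1$, then*

$$\mathbb E\operatorname{Tr}Q_k^\dagger Q_k\le2^{20}\,dNB\,(k+1)\,\theta^{2k}.$$

*Proof.* For $k=0$ this follows from (B.1). Let $k\ge1$.

*Diagrams.* Start from the product $M\hat XM\cdots\hat XM$ with $k$ factors $\hat X$. By the recursion, $Q_k$ is the sum over all ways of replacing disjoint substrings $\hat XM\hat X$ by $-\Sigma$. Without replacements, $\operatorname{Tr}Q_k^\dagger Q_k$ would be

$$\sum_{j,a}\operatorname{Tr}\big[M_{j_0}^\dagger K_{a_{2k}}^\dagger\cdots K_{a_{k+1}}^\dagger M_{j_k}^\dagger\,M_{j_k}K_{a_k}\cdots M_{j_1}K_{a_1}M_{j_0}\big]\prod_{x=1}^{2k}g^{a_x}_{j_xj_{x-1}}, \tag{B.3}$$

with $j_{2k}=j_0$. Call the positions of the factors $K$ *letters*, and the positions of the labels $j$ *corners*. Corner $x$ lies between letters $x$ and $x+1$, modulo $2k$. Corners $0$ and $k$ separate the two halves of the product.

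By Wick's theorem and (3), the average of (B.3) is a sum over *diagrams*. A diagram pairs the letters and gives each pair $\{x,x'\}$ one of two types. Both types force $a_x=a_{x'}$.

- A *straight* pair identifies $j_x=j_{x'-1}$ and $j_{x-1}=j_{x'}$.
- A *twisted* pair identifies $j_x=j_{x'}$ and $j_{x-1}=j_{x'-1}$, and has weight $\chi_{a_x}$.

A straight pair of neighbouring letters in the same half turns $\hat XM\hat X$ into $\Sigma$, or the adjoint into the adjoint. By inclusion and exclusion, the replacements cancel exactly the diagrams that contain such a pair. We sum over the others.

*Arcs.* Each corner takes part in two identifications, one through each adjacent letter. So the corners fall into cycles, which we call *loops*. Every loop carries one free label. A loop of length one is enclosed by a straight pair of neighbours, and can therefore only be corner $0$ or $k$.

Call a corner *inner* if its loop has length two and contains neither $0$ nor $k$. Call the other corners *cuts*. If $x$ and $x'$ form a loop of inner corners, there are two possibilities. Either $\{x,x'+1\}$ and $\{x+1,x'\}$ are straight pairs, or $\{x,x'\}$ and $\{x+1,x'+1\}$ are twisted pairs.

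The cuts divide the letters into *arcs*, each lying in one half. By the two possibilities just listed, the pairing maps each arc into an arc. Being an involution, it maps each arc onto an arc. It either reverses the order with all pairs straight, or preserves it with all pairs twisted. No arc is mapped to itself, since that would require a fixed letter or a straight pair of neighbours. So the arcs come in pairs of equal length. The two end corners of an arc lie in the same loops as those of its partner.

Let there be $r$ pairs of arcs, and hence $2r$ cuts. The diagram is determined by the matching of the arcs, the types and the $r$ lengths, which sum to $k$. The number of such diagrams is at most

$$(2r-1)!!\;2^r\binom{k-1}{r-1}\le(4k)^r. \tag{B.4}$$

Let $\Lambda$ be the number of loops of cuts that do not contain corner $0$. Those that do not contain corner $k$ either have length at least three. Hence

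$$\Lambda\le1+(2r-2)/3,\qquad\text{so}\qquad 2r-2\Lambda\ge2(r-1)/3 . \tag{B.5}$$

*The value of one diagram.* Fix $j_0$, and read the product in (B.3) from right to left. In each pair of arcs, call the first *opening* and the second *closing*.

Consider one of the $\Lambda$ loops. The arc that ends at its first corner is opening, for otherwise its partner would have met the loop earlier. Likewise, the arc that starts at its last corner is closing. Attach to each of these two arcs the adjacent factor $M_j$ or $M_j^\dagger$. If the first and last corners coincide, they are corner $k$, which carries two factors, one for each arc. In this way exactly $2\Lambda$ arcs receive an extra factor.

The variables of an arc are its indices $a$, its inner labels and, if it has an extra factor, the label of that factor. Denote them collectively by $\alpha$, and the operator of the arc by $x_\alpha$. The sum over all variables is then a product of maps, acting on $\mathcal K$ tensored with registers that store the variables still needed:

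- An opening arc acts as $\phi\mapsto\sum_\alpha x_\alpha\phi\otimes|\alpha\rangle$. Its norm is the column norm of $\{x_\alpha\}$.
- A closing arc acts as $\phi\otimes|\alpha\rangle\mapsto x_\alpha\phi$, times weights of modulus at most one. Its norm is at most the row norm of $\{x_\alpha\}$.
- An unattached factor at a cut acts as $M_j$ or $M_j^\dagger$, where $j$ is $j_0$ or is read from its register. Its norm is at most 16. Apart from the two outermost factors, there are at most $2r$ of these.

An arc of length $l$ with an extra factor has norm at most $\sqrt B\theta^l$. In the first half this is (A.2). In the second half it follows by taking adjoints, which exchanges row and column norms.

For an arc without an extra factor, split off the last letter if it is opening, and the first letter if it is closing. This gives the bound $\gamma\sqrt B\theta^{l-1}\le\gamma\sqrt{2B}\,\theta^l$.

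Finally take the trace against the two outermost factors, use (B.1), and sum over $j_0$. By (B.5), the absolute value of the diagram is at most

$$256\,dN\;16^{2r}(2B)^r\,\theta^{2k}\,\gamma^{2(r-1)/3}.$$

With (B.4) we obtain

$$\mathbb E\operatorname{Tr}Q_k^\dagger Q_k\le256\,dN\,\theta^{2k}\sum_{r\ge1}(2^{11}Bk)^r\gamma^{2(r-1)/3}\le2^{20}\,dNBk\,\theta^{2k}.\qquad∎$$

### B.3. Proof of Proposition 1

Let $k_*=\lceil C_1Bp\rceil$, where the absolute constant $C_1$ is chosen below. Then $Bk_*\le C(C_1+1)p^3$. Once $C_1$ is fixed, a sufficiently small $c_0$ in (7) makes Lemma B1 available for all $k\le k_*$.

Put

$$Q=\sum_{k\le k_*}Q_k,\qquad\beta=\|Q_{k_*-1}\|+\|Q_{k_*}\|,\qquad\rho=\theta^{k_*/2}\le e^{-C_1p/4}.$$

We have $1-\theta\ge1/(2B)$, and hence $(k+1)\theta^k\le2B$. Lemma B1 and Minkowski's inequality give, for each $y\ge\log3$,

$$\mathbb E\|Q\|^2\le A,\qquad\mathbb E\beta^2\le A\rho^2,\qquad A=C\,dNB^5\le e^{Cp}. \tag{B.6}$$

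The constants here do not depend on $C_1$.

Put $Y=16e^{3p}$ and $y_0=\log\|U\|$. Then $\|\Sigma\|\le16N\le Y$ and $y_0\le\|X\|=\|\hat X\|$. Consider the event

$$\mathcal B=\{y_0>\log3,\ \|X\|\le Y\}.$$

On $\mathcal B$, some point $y$ of the grid $\log3,\ \log3+\rho,\ \log3+2\rho,\dots$ satisfies $y\le Y$ and $|y-y_0|\le\rho$.

Let $\phi$ be an eigenvector of $U^\dagger U$ with eigenvalue $e^{2y_0}$. The function

$$f(s)=e^{(y-y_0)s}\,\hat U(s,0)\,\phi$$

obeys $f(0)=e^{-2y}f(2)$ and $\mathcal L_yf=i(y-y_0)f$. Applying (B.2) to $f$ gives

$$1\le\rho\|Q\|+2Y\beta .$$

So at this grid point either $\|Q\|\ge1/(2\rho)$ or $\beta\ge1/(4Y)$.

For a fixed grid point, (B.6) and Chebyshev's inequality bound the probability of this by $20AY^2\rho^2$. There are at most $2Y/\rho$ grid points up to $Y$, so $\Pr(\mathcal B)\le40AY^3\rho$.

Finally, $\mathbb E\|X\|^2\le\mathbb E\operatorname{Tr}X^\dagger X\le2dN^2\gamma^2\le2e^{2p}$. Therefore

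$$\mathbb E\log^+\frac{\|U\|}3\le Y\Pr(\mathcal B)+\frac{\mathbb E\|X\|^2}Y\le40AY^4e^{-C_1p/4}+\frac{e^{-p}}8 .$$

For a sufficiently large absolute constant $C_1$, this is at most $e^{-p}$. ∎
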